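\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\hm}[1]{\widehat{\mathbf{#1}}}
\newcommand{\cm}[1]{\overline{\mathbf{#1}}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Eigenphases of the Path Graph Fourier Matrix (DCT-II): Two Arcs, a Triangular Law, and a Near-Linear-Time Fractional Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
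\maketitle

\begin{abstract}
The accuracy of Fourier-series algorithms for the graph fractional Fourier transform (GFRFT) depends on the eigenphases of the graph Fourier transform (GFT) matrix itself, which have been modeled as uniform. We determine how they are distributed for the path graph, whose GFT with the standard signs and ordering is the DCT-II. For every size $N$, all eigenphases lie within $\pi/4$ of $0$ or $\pi$, and this constant is optimal. The number of eigenphases in any arc follows a triangular law with error $O(\log^2N)$, which is optimal up to one logarithm. As a result, when $N$ and then the truncation order tend to infinity, the mean squared error of the Fourier-series method is $4$ times the uniform-phase prediction. For the separable GFT of the square grid the factor is $8/3$. We then compute the GFRFT of a signal, for orders $|\alpha|\le1$ and accuracy $\varepsilon\ge2^{-N}$, without an eigendecomposition. With the branch cut at $-j$ this takes $O(N\log N\log(1/\varepsilon))$ exact arithmetic operations on paths and square grids. For the principal branch on the path it takes $O(N\log^8(N/\varepsilon))$.
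\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{raph} signal processing expands a signal in the eigenvectors of a graph shift operator. The change of basis is the graph Fourier transform (GFT) matrix $\F_G$, and its fractional powers $\F_G^\alpha$ define the graph fractional Fourier transform (GFRFT) \cite{wang}. The GFRFT therefore depends on a second spectrum, namely the eigenvalues of the eigenvector matrix.

Yan et al.\ \cite{yan} recently proposed the fast GFRFT (FGFRFT). It splits off the eigenvalue $-1$ and expands the rest of $\F_G^\alpha$ in integer powers of $\F_G$. Its error is governed by the eigenphases close to $\pi$. They predict this error under the hypothesis that the phases are uniform, and they confirm the hypothesis for random unitary matrices. Their image experiments, on the other hand, run on pixel grids. This raises a question: \emph{how are the eigenphases distributed for the GFT of a path or a grid, and what does the answer imply for computing the GFRFT?}

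The answer is classical for transforms of finite order. These include the discrete Fourier transform (DFT) \cite{mcclellan} and the symmetric orthonormal cosine and sine transforms \cite{pei,tseng}; their non-normalized versions are treated in \cite{bardi}. The GFT of the path is the type-II discrete cosine transform (DCT-II) \cite{strang}, which is not symmetric for $N\ge3$. The closest earlier work is that of Cariolaro, Erseghe, and Kraniauskas \cite{cariolaro}. They defined fractional powers of the DCT-II through a numerically computed eigendecomposition and conjectured that its eigenvalues are distinct. Our subject is the location of the eigenvalues, which we count with multiplicity. We know of no earlier localization theorem or limit law for them, and of no near-linear-time algorithm for these fractional powers.

We use two structures. First, the skew-symmetric part of the DCT-II is essentially an entrywise multiple of a sine matrix with quarter-integer indices, and that matrix turns out to be a contraction. Second, up to terms of low rank or small norm, the fourth power of the DCT-II consists of two pieces of weighted cyclic shifts, whose eigenvalues can be counted. This gives the following results.
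\begin{itemize}
\item For every $N$, the spectrum of the DCT-II lies in two arcs of half-width $\pi/4$ centered at $\pm1$ (Theorem~\ref{thm:arcs}).
\item On these arcs the eigenphases obey a triangular law, with a counting error $O(\log^2N)$ uniformly over all arcs (Theorem~\ref{thm:law}). The density peaks at the singular point $-1$.
\item The asymptotic mean squared error of FGFRFT is $4$ times the uniform-phase value on the path, and $8/3$ times that value for the separable GFT of the square grid (Theorem~\ref{thm:nmse}).
\item In exact arithmetic and for $|\alpha|\le1$, the GFRFT of a signal can be computed in near-linear time. This holds on both graphs when the branch cut is placed at $-j$ (Theorem~\ref{thm:rot}), and on the path for the principal branch (Theorem~\ref{thm:principal}).
\end{itemize}

Section~II fixes the definitions. Section~III locates and counts the eigenphases. Section~IV derives the consequences for accuracy and computation, and Section~V concludes.

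\textit{Notation}: Indices start at $0$, $j=\sqrt{-1}$, and $\m e_n$ is a standard basis vector. We write $(\cdot)^T$, $(\cdot)^H$, and $\overline{(\cdot)}$ for the transpose, adjoint, and entrywise conjugate. Further, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $[\m A,\m B]=\m A\m B-\m B\m A$, and $\preceq$ is the semidefinite order. Points of the unit circle are identified with their phases. For a unitary $\m V$ and an arc $\Gamma$, $1_\Gamma(\m V)$ is the spectral projector and $\cN_{\m V}(\Gamma)$ is its rank. Implied constants are absolute unless stated otherwise.

\section{Preliminaries}

\subsection{Graph Fourier Transform of Paths and Grids}

Let $N\ge2$ and $h=\pi/N$. Number the vertices of the path consecutively, order the eigenvectors of its Laplacian $\m L$ by increasing eigenvalue, and make each of them positive at the first vertex. The resulting GFT matrix is the orthogonal DCT-II matrix \cite{strang}
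\begin{equation}
\F=\F_N=\m E\m C,\qquad
\m C_{kn}=\sqrt{2/N}\,\cos\bigl(k(n+\tfrac12)h\bigr),\qquad
\m E=\diag(2^{-1/2},1,\dots,1).
\end{equation}
Both $\F$ and $\F^T$ can be applied in $O(N\log N)$ operations. For the $M\times M$ grid, with $N=M^2$ vertices, we use the separable GFT $\F_M\otimes\F_M$. Eigenphases depend on the choice and order of the eigenvectors, and all our results refer to these standard choices.

\subsection{Graph Fractional Fourier Transform}

If $\F_G=\m V\diag(e^{j\theta_k})\m V^H$, the GFRFT of order $\alpha$ is $\m V\diag(e^{j\alpha\theta_k})\m V^H$. We denote it by $\F_G^\alpha$ for the principal branch $\theta_k\in(-\pi,\pi]$, and by $(\F_G)_*^\alpha$ for the branch $\theta_k\in(-\pi/2,3\pi/2]$, whose cut is at $-j$. Both families are unitary and additive in $\alpha$, and both equal $\F_G$ at $\alpha=1$.

For non-integer $\alpha$ and $\theta\in(-\pi,\pi)$, let
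\begin{equation}
R_L(\theta)=e^{j\alpha\theta}-\sum_{|n|\le L}c_ne^{jn\theta},\qquad
c_n=\frac{(-1)^n\sin\pi\alpha}{\pi(\alpha-n)},
\end{equation}
and set $R_L(\pi)=0$. The FGFRFT operator of \cite{yan} is $\m Q_L^\alpha=\F_G^\alpha-\m V\diag(R_L(\theta_k))\m V^H$. Its normalized mean squared error is $\mathrm{NMSE}=N^{-1}\sum_k|R_L(\theta_k)|^2$. By \cite[Theorem~1]{yan}, for $L>|\alpha|$ and $|\theta|<\pi$,
\begin{equation}\label{eq:pointwise}
|R_L(\theta)|\le\frac{2(L+1)|\sin\pi\alpha|}{\pi((L+1)^2-\alpha^2)\cos(\theta/2)}.
\end{equation}
For uniform phases, the prediction of \cite{yan} is $\mathrm{NMSE}\approx2\sin^2(\pi\alpha)/(\pi^2L)$.

\subsection{Rational Approximation of the Sign Function}

We need a standard consequence of sinc quadrature \cite{stenger}.

\begin{lemma}[Sign approximation]\label{lem:sign}
For $0<\delta\le1/2$ there is a function $r(t)=\sum_{i=1}^d\gamma_i/(t-z_i)$, with $d=O(\log^2(1/\delta))$ nonzero imaginary poles, such that $|r(t)-\sgn t|\le\delta$ for $\delta\le|t|\le1$ and $\sum_i|\gamma_i|/|z_i|^2=O(\delta^{-4})$.
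\end{lemma}

\begin{proof}
We may assume that $\delta$ is small. Put $\ell=\log(1/\delta)$ and
\[
r(t)=\frac1{\pi\ell}\sum_{s\in\ell^{-1}\mathbb Z,\ |s|\le4\ell}\Bigl(\frac{e^s}{t-je^s}+\frac{e^s}{t+je^s}\Bigr).
\]
This function is odd, and for $t>0$ the summand equals $\sech(s-\log t)$. Without the restriction $|s|\le4\ell$, Poisson summation gives the value $1+O(e^{-\pi^2\ell})$. For $\delta\le t\le1$, the omitted terms contribute $O(\delta^3)$. The last bound is a geometric sum.
\end{proof}

As in \cite{beckermann}, we combine this with the following identity for Hermitian $\m T_1,\m T_2$:
\begin{equation}\label{eq:disp}
r(\m T_1)\m K-\m K\,r(\m T_2)=-\sum_{i=1}^d\gamma_i(\m T_1-z_i\I)^{-1}(\m T_1\m K-\m K\m T_2)(\m T_2-z_i\I)^{-1}.
\end{equation}

\section{Eigenphases of the Path GFT}

We first confine the spectrum of $\F$, then count its eigenvalues, and finally bound how close a non-real eigenvalue can come to $-1$.

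\subsection{Confinement to Two Arcs}

\subsubsection{Auxiliary Results}

\begin{lemma}[Quarter-shifted sine matrix]\label{lem:S}
The $N\times N$ matrix $\m S_{kn}=\sqrt{2/N}\,\sin\bigl((k+\tfrac14)(n+\tfrac14)h\bigr)$ satisfies $\|\m S\|_2\le1$.
\end{lemma}

\begin{proof}
Put $a_k=(k+\frac14)h/4$ and $b_k=\pi/4-a_k$. Both lie in $(0,\pi/4)$. By telescoping, for $\omega\notin2\pi\mathbb Z$,
\[
\Sigma(\omega):=\sum_{n=0}^{N-1}\cos\bigl((n+\tfrac14)\omega\bigr)
=\frac{\sin(N\omega-\omega/4)+\sin(\omega/4)}{4\sin(\omega/4)\cos(\omega/4)}.
\]
We have $N[\m S^2]_{km}=\Sigma((k-m)h)-\Sigma((k+m+\frac12)h)$, where
\[
\Sigma((k-m)h)=N\delta_{km}+\frac{1-(-1)^{k+m}}{4\cos(a_k-a_m)},\qquad
\Sigma((k+m+\tfrac12)h)=\frac{(-1)^{k+m}}{4\sin(a_k+a_m)}+\frac1{4\cos(a_k+a_m)}.
\]
Hence
\begin{equation}\label{eq:defect}
4N[\I-\m S^2]_{km}=\bigl[\sec(a_k+a_m)-\sec(a_k-a_m)\bigr]+(-1)^{k+m}\bigl[\sec(b_k+b_m)+\sec(b_k-b_m)\bigr].
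\end{equation}
For $a,a'\in(0,\pi/4)$,
\[
\sec(a\pm a')=\sec a\,\sec a'\sum_{p\ge0}(\pm\tan a\tan a')^p.
\]
Only odd $p$ survive in the first bracket of \eqref{eq:defect}, and only even $p$ in the second, all with positive coefficients. Thus $\I-\m S^2$ is a sum of positive semidefinite rank-one matrices. Since $\m S$ is real and symmetric, the claim follows.
\end{proof}

The next lemma is a Bernstein-type inequality. Its proof uses the arcsine-series argument of Bonsall and Crabb \cite{bonsall}.

\begin{lemma}[Sine multiplier]\label{lem:schur}
If $t_0,\dots,t_{N-1}$ lie in an interval of length $\tau\in(0,\pi/2]$, then every $N\times N$ matrix $\m K$ satisfies
\[
\bigl\|[\sin(t_n-t_k)\m K_{kn}]_{k,n}\bigr\|_2\le\sin\tau\,\|\m K\|_2.
\]
\end{lemma}

\begin{proof}
Let $\beta=2\tau/\pi$ and $\m D=\diag(e^{jt_n/\beta})$. The map $\mathcal T\m K=(\m D^H\m K\m D-\m D\m K\m D^H)/(2j)$ does not increase the norm. It multiplies the $(k,n)$ entry by $\sin((t_n-t_k)/\beta)$, where the argument lies in $[-\pi/2,\pi/2]$. For $|y|\le1$,
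\[
\sin(\beta\arcsin y)=\sum_{p\ge0}s_py^{2p+1},\qquad
s_p=\frac{\beta}{(2p+1)!}\prod_{i=1}^p\bigl((2i-1)^2-\beta^2\bigr)\ge0.
\]
The matrix in the statement is therefore $\sum_ps_p\mathcal T^{2p+1}\m K$, and $\sum_ps_p=\sin\tau$.
\end{proof}

\subsubsection{Localization of the Spectrum}

\begin{theorem}[Two arcs]\label{thm:arcs}
For every $N\ge2$, each eigenvalue $\lambda$ of $\F$ satisfies
\[
|\mathrm{Im}\,\lambda|\le\frac1{\sqrt2}\Bigl(1-\frac{\pi}{8N}\Bigr).
\]
In particular, $\lambda=\pm e^{j\varphi}$ with $|\varphi|<\pi/4$.
\end{theorem}

\begin{proof}
Let $\F\m v=\lambda\m v$ with $\|\m v\|_2=1$. Then $\m v^H\m C\m v=\lambda\,\m v^H\m E^{-1}\m v$ and $\m v^H\m E^{-1}\m v\ge1$. Hence $|\mathrm{Im}\,\lambda|\le\frac12\|\m C-\m C^T\|_2$. The formula for a difference of cosines gives
\[
\tfrac12(\m C_{kn}-\m C_{nk})=\sin\frac{(n-k)h}4\;\widetilde{\m S}_{kn},\qquad
\widetilde{\m S}_{kn}=\sqrt{2/N}\,\sin\Bigl((k+\tfrac14)(n+\tfrac14)h-\frac h{16}\Bigr).
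\]
Here $\widetilde{\m S}=\cos(h/16)\m S-\sin(h/16)\m S'$, where $\m S'$ is the real part of $[\sqrt{2/N}\,e^{j(k+1/4)(n+1/4)h}]_{k,n}$. Up to unitary diagonal factors, this last matrix is twice a submatrix of the unitary $2N$-point DFT. Thus $\|\m S'\|_2\le2$, and Lemma~\ref{lem:S} gives $\|\widetilde{\m S}\|_2\le1+h/8$.

Apply Lemma~\ref{lem:schur} with $t_n=nh/4$ and $\tau=\pi/4-h/4$. By concavity, $\sin\tau\le(1-h/4)/\sqrt2$. Finally, $(1-h/4)(1+h/8)\le1-h/8$.
\end{proof}

\subsection{The Triangular Law}

\subsubsection{Auxiliary Results}

In this subsection all matrices have size $N$ or $2N$ and norm $O(1)$.

\begin{definition}[Negligible difference]
We write $\m A\equiv\m B$ if $\m A-\m B$ is the sum of a matrix of rank $O(\log^2N)$ and a matrix of norm $O(1/N)$.
\end{definition}

Splittings of this kind are standard for Toeplitz matrices \cite{tyrtyshnikov}, and were obtained with such logarithmic ranks for the prolate matrix in \cite{karnik}. The relation is preserved by sums, products, adjoints, and conjugation. It also implies $\tr\m A=\tr\m B+O(\log^2N)$.

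For an arc $\Gamma$ with center $\omega$ and half-width $w$, put $q_\Gamma(e^{j\theta})=\cos(\theta-\omega)-\cos w$. This function is positive inside $\Gamma$ and negative outside its closure.

\begin{lemma}[Projectors]\label{lem:proj}
(a) If $\m P^2\equiv\m P\equiv\m P^H$, then $\m P\equiv\m R$ for an orthogonal projector $\m R$.

(b) If $\m V$ is unitary, $\m V^{2N}=\I$, and $\rank[\m V,\m K]\le2$, then $[1_\Gamma(\m V),\m K]\equiv\m 0$ uniformly over all arcs $\Gamma$.
\end{lemma}

\begin{proof}
(a) Replace $\m P$ by its Hermitian part, and let $\m R$ be its spectral projector for $(1/2,\infty)$. Then $\m P-\m R=g(\m P)(\m P^2-\m P)$, where $g(t)=1/(t-1)$ for $t\le1/2$ and $g(t)=1/t$ otherwise. Since $|g|\le2$, the claim follows.

(b) We may assume that $\Gamma$ contains some but not all of the $2N$th roots of unity, and that its endpoints lie midway between roots. The eigenvalues of $\m T=q_\Gamma(\m V)/2$ then have modulus between $\sin^2(h/4)\ge1/(4N^2)$ and $1$. Moreover, $1_\Gamma(\m V)=(\I+\sgn\m T)/2$ and $\rank[\m T,\m K]\le4$. Apply Lemma~\ref{lem:sign} with $\delta=1/(4N^2)$, followed by \eqref{eq:disp}.
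\end{proof}

\begin{lemma}[Counting principle]\label{lem:count}
Let $\m V$ be an $N\times N$ unitary matrix. Let $\mu$ be a measure of mass $N$ on the circle that gives mass $O(\log^2N)$ to every arc of length $1/N$. Suppose that, for each closed arc $\Gamma$ of half-width in $[\pi/4,3\pi/4]$, there are Hermitian matrices $\m K,\m K'$ with
\[
q_\Gamma(\m V)\preceq\m K+\m K',\qquad\rank\m K\le\mu(\Gamma)+O(\log^2N),\qquad\m K'\equiv\m 0.
\]
Then $\cN_{\m V}(\Gamma)=\mu(\Gamma)+O(\log^2N)$ for all arcs $\Gamma$.
\end{lemma}

\begin{proof}
We may assume that $N$ is large. On the common kernel of $\m K$ and the low-rank part of $\m K'$, the Rayleigh quotient of $q_\Gamma(\m V)$ is at most $c/N$, for a constant $c$. Hence at most $\mu(\Gamma)+O(\log^2N)$ eigenvalues $z$ of $\m V$ satisfy $q_\Gamma(z)>c/N$.

Let $\Gamma_0$ be any arc with half-width in $[\pi/3,2\pi/3]$. Extend it by $2c/N$ at both ends to a closed arc $\Gamma$. Then $q_\Gamma>c/N$ on $\Gamma_0$, so $\cN_{\m V}(\Gamma_0)\le\mu(\Gamma_0)+O(\log^2N)$. The same bound for the complement of $\Gamma_0$ gives the reverse inequality. Every arc of length at most $2\pi/3$ is a difference of two arcs of this kind, and every arc is a disjoint union of at most three such short arcs.
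\end{proof}

\subsubsection{Counting the Eigenphases}

Define a probability density on the circle by
\begin{equation}
\rho(\theta)=\frac2\pi\max\Bigl\{0,\ 1-\frac4\pi\,\mathrm{dist}(\theta,\pi\mathbb Z)\Bigr\}.
\end{equation}
Its graph consists of two triangles, with peaks at $0$ and $\pi$.

\begin{theorem}[Triangular law]\label{thm:law}
Uniformly over all $N\ge2$ and all arcs $\Gamma$,
\[
\cN_{\F}(\Gamma)=N\int_\Gamma\rho(\theta)\,d\theta+O(\log^2N).
\]
\end{theorem}

\begin{proof}
\textit{Step 1: an almost commuting family.}
On $\mathbb C^{2N}$, let $\m W_{kn}=(2N)^{-1/2}e^{-jknh}$ and $\m Z=\diag(e^{jnh})$, and let $\m\Pi$ project onto the first $N$ coordinates. Write $\hm K=\m W^H\m K\m W$. Then $\hm Z$ is a cyclic shift, $\hm Z\m Z=e^{jh}\m Z\hm Z$, and both $[\hm Z,\m\Pi]$ and $[\m Z,\hm\Pi]$ have rank $2$.

Fix a function $f$ on the circle such that $f(e^{jt})=e^{jt/2}$ for $0\le t\le\pi$ and its $p$th Fourier coefficient is $O(e^{-c\sqrt{|p|}})$ for some $c>0$. One is obtained by multiplying $e^{jt/2}$ by a cutoff of Gevrey class $2$. Put $\m D=f(\m Z)$. The matrices $\m\Pi,\m Z,\m D,\hm\Pi,\hm Z,\hm D$ and their adjoints commute modulo $\equiv$, for the following reasons.
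\begin{itemize}
\item Lemma~\ref{lem:proj}(b) with $\m V=\hm Z$ gives $[\hm\Pi,\m\Pi]\equiv\m 0$.
\item The function $f$ is within $1/N$ of a trigonometric polynomial of degree $O(\log^2N)$. So $\hm D$ is within $1/N$ of a cyclically banded matrix, whose commutator with $\m\Pi$ has $O(\log^2N)$ nonzero rows. The same argument in the Fourier basis handles $[\m D,\hm\Pi]$.
\item Since $\|[\m Z^p,\hm Z^{p'}]\|_2\le|pp'|h$, the commutators of $\m Z,\m D$ and their adjoints with $\hm Z,\hm D$ have norm $O(1/N)$.
\end{itemize}
Let $\m P=\m\Pi\hm\Pi$. The conjugate of $\hm\Pi$ is $\m W\m\Pi\m W^H$. Because $\m W^2$ is the reversal $n\mapsto-n$, this differs from $\I-\hm\Pi$ by a matrix of rank $2$. Therefore
\begin{equation}\label{eq:P}
\m P^2\equiv\m P\equiv\m P^H,\qquad\m P+\cm P\equiv\m\Pi,\qquad\m P\cm P\equiv\m 0.
\end{equation}

\textit{Step 2: the fourth power.}
Put
\[
\m\Phi=\m D^H\m\Pi\m W\m\Pi=\m D^H\cm P\m W=\m D^H\m W\m P^H.
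\]
Its nonzero entries are $(2N)^{-1/2}e^{-jk(n+1/2)h}$ for $k,n<N$. Thus $\m\Phi+\cm\Phi=\m C\oplus\m 0\equiv\F\oplus\m 0$. The last two expressions for $\m\Phi$, together with \eqref{eq:P}, give
\begin{equation}\label{eq:Phi}
\m\Phi\equiv\cm P\m\Phi\m P,\qquad\m\Phi^2\equiv\m 0,\qquad
\cm\Phi\m\Phi=\m D\m P\hm D^H\m P^H\equiv\m D\hm D^H\m P.
\end{equation}
Hence $\F^4\oplus\m 0\equiv(\cm\Phi\m\Phi)^2+(\m\Phi\cm\Phi)^2$. Using $\m D^2\m\Pi=\m Z\m\Pi$ and $\hm D^2\hm\Pi=\hm Z\hm\Pi$, we obtain
\begin{equation}\label{eq:fourth}
\F^4\oplus\m 0\equiv\m U\m P+\cm U\,\cm P,\qquad\m U=e^{-jh/2}\m Z\hm Z^H.
\end{equation}
The scalar factor, which is $1+O(1/N)$, is chosen so that $\m U^p=e^{jhp^2/2}\hm Z^{-p}\m Z^p$ for all integers $p$. In particular, $\m U^{2N}=\I$.

\textit{Step 3: a trace.}
Let $\nu$ be the probability measure with density $(\pi-|t|)/\pi^2$ on $(-\pi,\pi)$. A circulant matrix has constant diagonal, so
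\[
\tr(\m U^p\m P)=e^{jhp^2/2}\tr\bigl((\m Z^p\m\Pi)(\hm\Pi\hm Z^{-p})\bigr)=e^{jhp^2/2}m_p,\qquad
m_p=\frac1{2N}\sum_{k,n<N}e^{jp(k-n)h}.
\]
Expand the indicator of an arc $\Gamma$ on the $2N$th roots of unity as $\sum_{-N<p\le N}g_pz^p$. Geometric sums give $|g_p|\le1/(2|p|)$ and $|m_p|\le N/(2p^2)$ for $0<|p|\le N$. Since $|e^{jhp^2/2}-1|\le hp^2/2$,
\begin{equation}\label{eq:trace}
\begin{aligned}
\tr\bigl(1_\Gamma(\m U)\m P\bigr)&=\sum_pg_pm_p+O(\log N)\\
&=\frac{\#\{(k,n):k,n<N,\ e^{j(k-n)h}\in\Gamma\}}{2N}+O(\log N)
=\frac N2\nu(\Gamma)+O(\log N).
\end{aligned}
\end{equation}

\textit{Step 4: counting for $\F^4$.}
The commutators of $\m U$ with $\m\Pi$ and $\hm\Pi$ have rank $2$. By Lemma~\ref{lem:proj}(b), $1_\Gamma(\m U)\m P$ is a product of three orthogonal projectors that commute modulo $\equiv$. By Lemma~\ref{lem:proj}(a), $1_\Gamma(\m U)\m P\equiv\m R_1$ for an orthogonal projector $\m R_1$. Conjugating this statement for the reflected arc gives $1_\Gamma(\cm U)\cm P\equiv\m R_2$. By \eqref{eq:trace} and the symmetry of $\nu$, both projectors have rank $N\nu(\Gamma)/2+O(\log^2N)$.

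Write $q=q_\Gamma$, and note that $q\le q1_\Gamma$. From \eqref{eq:P} and \eqref{eq:fourth},
\begin{align*}
q(\F^4)\oplus\m 0&\equiv\m P^Hq(\m U)\m P+\cm P^Hq(\cm U)\cm P\\
&\preceq\m P^H(q1_\Gamma)(\m U)\m P+\cm P^H(q1_\Gamma)(\cm U)\cm P
\equiv\m R_1q(\m U)\m R_1+\m R_2q(\cm U)\m R_2.
\end{align*}
Take the upper left $N\times N$ blocks and apply Lemma~\ref{lem:count} with $\mu=N\nu$. For all arcs, this gives
\begin{equation}\label{eq:law4}
\cN_{\F^4}(\Gamma)=N\nu(\Gamma)+O(\log^2N).
\end{equation}

\textit{Step 5: return to $\F$.}
Lemma~\ref{lem:proj}(a), applied to the nonzero block of $\m\Pi\hm\Pi\m\Pi$, gives an $N\times N$ orthogonal projector $\m R$ with $\m P\equiv\m R\oplus\m 0$. Then $\cm P\equiv(\I-\m R)\oplus\m 0$ by \eqref{eq:P}. Put $\m J=2\m R-\I$. The first relation in \eqref{eq:Phi} and its conjugate show that $\m J\F\m J\equiv-\F$. Consequently
\[
q(-\F)\equiv\m Jq(\F)\m J\preceq\m J(q1_\Gamma)(\F)\m J,
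\]
and the last matrix has rank at most $\cN_{\F}(\Gamma)$. By \eqref{eq:law4}, an arc of length $1/N$ contains $O(\log^2N)$ eigenvalues of $\F$. So Lemma~\ref{lem:count} applies with $\m V=-\F$ and $\mu=\cN_{\F}$. It yields $\cN_{\F}(\Gamma+\pi)=\cN_{\F}(\Gamma)+O(\log^2N)$.

For an interval $\Gamma\subset(-\pi/4,\pi/4)$, Theorem~\ref{thm:arcs} gives $\cN_{\F}(\Gamma)+\cN_{\F}(\Gamma+\pi)=\cN_{\F^4}(4\Gamma)$. Each summand is therefore $N\nu(4\Gamma)/2+O(\log^2N)$, and $\nu(4\Gamma)/2=\int_\Gamma\rho$. Outside the two arcs, both $\cN_{\F}$ and $\rho$ vanish.
\end{proof}

\begin{remark}[The constant $\pi/4$ is optimal]
For $t\le\pi/4$, the arc $(\pi/4-t,\pi/4)$ has $\rho$-mass $4t^2/\pi^2$. Hence some eigenphase lies within $O(N^{-1/2}\log N)$ of $\pi/4$. The same holds at the other three endpoints.
\end{remark}

We shall use Koksma's inequality \cite{kuipers} in the following form. If two measures of equal mass on the circle differ by at most $\Delta$ on every arc, then their integrals of a function of total variation $V$ differ by at most $V\Delta$.

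\begin{proposition}[A logarithmic error is unavoidable]
One has $\tr\F^2=8N/\pi^2+\pi^{-1}\log N+O(1)$. Consequently, for all large $N$, the error in Theorem~\ref{thm:law} is at least $c\log N$ on some arc, where $c>0$ is a constant.
\end{proposition}

\begin{proof}
The matrix $\F-\m C$ has rank one and bounded norm, so $\tr\F^2=\tr\m C^2+O(1)$. The product formula for cosines gives
\[
\tr\m C^2=\frac1N\sum_{k,n}\cos\frac{(k-n)h}2+N-\|\widetilde{\m S}\|_F^2.
\]
The first term equals $1/(2N\sin^2(h/4))=8N/\pi^2+O(1)$. Since $\|\widetilde{\m S}-\m S\|_2=O(1/N)$, the rest is $\tr(\I-\m S^2)+O(1)$. By \eqref{eq:defect},
\[
\tr(\I-\m S^2)=\frac1{4N}\sum_k(\sec2a_k+\csc2a_k)=\frac{\log N}\pi+O(1).
\]
Finally, $\int\rho(\theta)\cos2\theta\,d\theta=8/\pi^2$. Koksma's inequality for $\cos2\theta$ gives the second claim.
\end{proof}

\subsection{Distance From the Singular Point $\lambda=-1$}

To evaluate the principal branch, one must decide on which side of $-1$ an eigenvalue lies. A polynomial lower bound on its distance from $-1$ is enough for this. Let $\m T$ be the adjacency matrix of the path, and put
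\begin{align*}
\m A&=2\I-\m L=\m T+\m e_0\m e_0^T+\m e_{N-1}\m e_{N-1}^T,&\m\Lambda&=\diag(2\cos nh),\\
\m B&=\m T+(\sqrt2-1)(\m e_0\m e_1^T+\m e_1\m e_0^T),&\m X&=\diag\bigl(2\cos((n+\tfrac12)h)\bigr).
\end{align*}
The three-term recurrences of the cosine in $n$ and in $k$ read
\begin{equation}\label{eq:rec}
\F\m A=\m\Lambda\F,\qquad\F\m X=\m B\F.
\end{equation}

\begin{lemma}[Distance from the real axis]\label{lem:gap}
If $\pm e^{j\varphi}$ is an eigenvalue of $\F$ with $0<|\varphi|<\pi/4$, then $|\varphi|\ge1/(12N^4)$.
\end{lemma}

\begin{proof}
We use a positive-commutator argument, with a tridiagonal matrix of the kind that appears in time and band limiting \cite{heun}. Let $a=2+2\cos h$ and $\m Y=\m A\m X+\m X\m A+a(\m A+\m X)$. Then $\|\m Y\|_2\le24$, and \eqref{eq:rec} gives $\F\m Y\F^T=\m\Lambda\m B+\m B\m\Lambda+a(\m\Lambda+\m B)$. Put
\[
d_n=2\cos nh-2\cos\bigl((n+\tfrac12)h\bigr),\qquad
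w_n=d_n+d_{n+1}=8\sin\tfrac h4\cos\tfrac h2\sin\bigl((n+\tfrac34)h\bigr).
\]
On the indices $n\ge1$, the tridiagonal matrix $\F\m Y\F^T-\m Y$ has $(n,n+1)$ entry $w_n$ and diagonal entry $ad_n=w_{n-1}+w_n$. The last diagonal entry has the extra term $4\cos(h/2)-a\ge0$. Also $w_{N-1}>0$, and $w_n\ge4/N^2$ for $0\le n\le N-2$. So every real unit vector $\m u$ with $u_0=0$ satisfies
\[
\m u^T(\F\m Y\F^T-\m Y)\m u\ge\sum_{n=0}^{N-2}w_n(u_n+u_{n+1})^2\ge\frac4{N^4}.
\]
The last step uses $u_k^2\le N\sum_n(u_n+u_{n+1})^2$, which follows from $u_0=0$ and the Cauchy--Schwarz inequality.

A non-real eigenvalue $\pm e^{j\varphi}$ has a real invariant plane on which $\pm\F$ is a rotation by $\varphi$. This plane contains a unit vector $\m u$ with $u_0=0$, and $\|\F^T\m u\mp\m u\|_2\le|\varphi|$. The left side above is then at most $2\|\m Y\|_2|\varphi|\le48|\varphi|$.
\end{proof}

\section{Approximation Accuracy and Fast Computation}

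Theorem~\ref{thm:law} shows that the principal branch cuts the spectrum where it is densest. We first compute what this costs FGFRFT, and then give two fast algorithms. Operation counts refer to exact complex arithmetic, with elementary functions at unit cost.

\subsection{Error of FGFRFT on Paths and Grids}

\begin{theorem}[Asymptotic NMSE]\label{thm:nmse}
Fix a non-integer $\alpha$, and let $L\ge|\alpha|+2$. Then
\[
\mathrm{NMSE}=\kappa\,\frac{2\sin^2(\pi\alpha)}{\pi^2L}+O\Bigl(\frac{\log L}{L^2}+\frac{\log^2M}M\Bigr),
\]
where $\kappa=4$ for $\F_G=\F_M$ and $\kappa=8/3$ for $\F_G=\F_M\otimes\F_M$. The implied constant depends only on $\alpha$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\alpha$. Let $\mu_M$ be the empirical phase distribution of $\F_M$. That of the grid is the circular convolution $\mu_M*\mu_M$, and $\mu_M*\mu_M-\rho*\rho=(\mu_M-\rho)*(\mu_M+\rho)$. By Theorem~\ref{thm:law}, in both cases the phase distribution is within $O(M^{-1}\log^2M)$, on every arc, of a Lipschitz density $\sigma$. Here $\sigma=\rho$ for the path and $\sigma=\rho*\rho$ for the grid.

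Parseval's identity gives $\int|R_L|^2=4\sin^2(\pi\alpha)/(\pi L)+O(L^{-2})$. On $(-\pi,\pi)$,
\[
\bigl(|R_L|^2\bigr)'=2\,\mathrm{Re}\bigl(\overline{R_L}\,(R_L'-j\alpha R_L)\bigr),\qquad
R_L'-j\alpha R_L=\frac{j\sin\pi\alpha}\pi\sum_{|n|\le L}(-1)^ne^{jn\theta}.
\]
By the Cauchy--Schwarz inequality, $|R_L|^2$ has variation $O(L^{-1/2}L^{1/2})=O(1)$ on this interval. It is therefore bounded, and its variation on the whole circle is also $O(1)$. Koksma's inequality gives $\mathrm{NMSE}=\int|R_L|^2\sigma+O(M^{-1}\log^2M)$.

At distance $t$ from $\pi$, \eqref{eq:pointwise} gives $|R_L|^2=O(\min\{1,(Lt)^{-2}\})$, while $\sigma=\sigma(\pi)+O(t)$. Replacing $\sigma$ by $\sigma(\pi)$ thus changes the integral by $O(L^{-2}\log L)$. Hence $\kappa=2\pi\sigma(\pi)$. Finally, $\rho(\pi)=2/\pi$ and $(\rho*\rho)(\pi)=\int\rho^2=4/(3\pi)$.
\end{proof}

\begin{remark}[Spectral-norm error]\label{rem:norm}
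For large $N$, Theorem~\ref{thm:law} places eigenvalues of $\F$ strictly on both sides of $-1$, at distance $O(N^{-1}\log^2N)$. The function $e^{j\alpha\theta}$ jumps by $2|\sin\pi\alpha|$ between them, whereas the truncated series has derivative $O(L)$ for fixed $\alpha$. Hence
\[
\|\F^\alpha-\m Q_L^\alpha\|_2\ge|\sin\pi\alpha|-O(LN^{-1}\log^2N).
\]
Accuracy for all signals on the path therefore requires $L$ to be at least of order $N/\log^2N$.
\end{remark}

\subsection{Placing the Branch Cut in the Gap}

By Theorem~\ref{thm:arcs}, the point $-j$ is the center of a spectral gap of $\F$ of width at least $\pi/2$. Let $\m P_{\mathrm{left}}$ be the spectral projector for the arc around $-1$.

\begin{theorem}[Geometric convergence, uniformly in $N$]\label{thm:rot}
Let $|\alpha|\le1$.

(a) For $L\ge2$ there are coefficients $\beta_n$, depending only on $\alpha$ and $L$, such that for every $N$,
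\[
\Bigl\|\F_*^\alpha-\sum_{|n|\le L}\beta_n\F^n\Bigr\|_2\le30\cdot2^{-L}.
\]

(b) Let $\F_G$ be $\F_N$, or $\F_M\otimes\F_M$ with $N=M^2$. For $2^{-N}\le\varepsilon\le1/2$, the vector $(\F_G)_*^\alpha\m x$ can be computed with error at most $\varepsilon\|\m x\|_2$ in $O(N\log N\log(1/\varepsilon))$ operations.
\end{theorem}

\begin{proof}
(a) Let $\theta\in(-\pi/2,3\pi/2)$ be an eigenphase and $y=\sin\theta$. Then $|y|<2^{-1/2}$, $\arccos y=|\pi/2-\theta|$, and
\[
e^{j\alpha\theta}=e^{j\pi\alpha/2}\bigl[g_1(y)-j\cos\theta\,g_2(y)\bigr],\qquad
g_1(y)=\cos(\alpha\arccos y),\quad g_2(y)=\frac{\sin(\alpha\arccos y)}{\sqrt{1-y^2}}.
\]
Both functions are analytic in the unit disc. There $|\sinh(\mathrm{Im}\arccos y)|\le|y|<1$, so the sine and cosine of $\alpha\arccos y$ have modulus at most $\sqrt2$. The Bernstein ellipse with parameter $2$ for $[-2^{-1/2},2^{-1/2}]$ lies in $|y|^2\le25/32$. Inside it, $|g_1|\le\sqrt2$ and $|g_2|\le8/\sqrt7$.

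A function that is analytic and bounded by $K$ in this ellipse is within $4K\,2^{-n}$ of its Chebyshev interpolant of degree $n$ on the interval \cite[Theorem~8.2]{trefethen}. Use degree $L$ for $g_1$ and degree $L-1$ for $g_2$. The result is a trigonometric polynomial of degree $L$, with error at most $(4\sqrt2+64/\sqrt7)2^{-L}<30\cdot2^{-L}$.

(b) On the path, the Chebyshev coefficients cost $O(L\log L)$ operations, and Clenshaw's recurrence uses $O(L)$ products with $\F$ and $\F^T$. Take $L=O(\log(1/\varepsilon))$. The same method applies to $\m P_{\mathrm{left}}$, which is the function $\frac12(1-\cos\theta/\sqrt{1-y^2})$ of $\F$.

On the grid, add two phases from $(-\pi/4,\pi/4)\cup(3\pi/4,5\pi/4)$. The sum lies in $(-\pi/2,3\pi/2)$, unless both phases belong to the left arc. In that case it lies in $(3\pi/2,5\pi/2)$. Thus
\begin{equation}\label{eq:grid}
(\F\otimes\F)_*^\alpha=(\F_*^\alpha\otimes\F_*^\alpha)\bigl[\I+(e^{-2\pi j\alpha}-1)\,\m P_{\mathrm{left}}\otimes\m P_{\mathrm{left}}\bigr].
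\end{equation}
Each Kronecker product is applied along the rows and then along the columns of the signal.
\end{proof}

\begin{remark}
Identity \eqref{eq:grid} needs the sharp constant $\pi/4$. The spectrum of the grid approaches $\pm j$ as $M$ grows, but by Theorem~\ref{thm:arcs} it never reaches these points.
\end{remark}

\subsection{The Principal Branch}

The two branches differ only on the third quadrant. We apply the projector for that quadrant using rational approximation and hierarchical low-rank matrices, a known approach to spectral projectors \cite{kressner}. It can be used here because the projector is determined by $\m P_{\mathrm{left}}$ and $\F^2$, and $\F^2$ has off-diagonal blocks of low numerical rank.

\begin{theorem}[Principal GFRFT on the path]\label{thm:principal}
For $|\alpha|\le1$ and $2^{-N}\le\varepsilon\le1/2$, the vector $\F^\alpha\m x$ can be computed with error at most $\varepsilon\|\m x\|_2$ in $O(N\log^8(N/\varepsilon))$ operations, including all precomputation.
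\end{theorem}

\begin{proof}
Write $\ell=\log(N/\varepsilon)$.

\textit{Step 1: exact splitting.}
Let $\eta=1/(20N^4)$, and define the Hermitian matrix
\[
\m H=\frac12\Bigl(\frac{\F^2-(\F^2)^T}{2j}-\eta\I\Bigr).
\]
On an eigenvector of $\F$ with eigenvalue $\pm e^{j\varphi}$, where $|\varphi|<\pi/4$, it acts as $(\sin2\varphi-\eta)/2$. By Lemma~\ref{lem:gap}, $|\sin2\varphi|\ge2\eta$ unless $\varphi=0$. So this number has modulus in $[\eta/2,1]$, and it is positive exactly when $\varphi>0$. The branches differ exactly at the eigenvalues $-e^{j\varphi}$ with $\varphi>0$. Hence
\begin{equation}\label{eq:split}
\F^\alpha=\F_*^\alpha\Bigl[\I+(e^{-2\pi j\alpha}-1)\,\m P_{\mathrm{left}}\,\frac{\I+\sgn\m H}2\Bigr].
\end{equation}
In view of Theorem~\ref{thm:rot} and its proof, it remains to apply $\sgn\m H$.

\textit{Step 2: compression.}
By \eqref{eq:rec},
\begin{equation}\label{eq:cauchy}
\m\Lambda\F^2-\F^2\m X=\F(\m A-\m B)\F.
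\end{equation}
The right side has rank at most $3$, and its factors are obtained by $O(1)$ fast transforms. The diagonal entries interlace, $\m\Lambda_{00}>\m X_{00}>\m\Lambda_{11}>\cdots$, with gaps at least $N^{-2}$. In particular, each entry of $\F^2$ can now be computed in $O(1)$ operations.

Fix $0<m<N$, and let $s$ be the midpoint of $\m X_{m-1,m-1}$ and $\m\Lambda_{mm}$. Put $\m T_1=(\m\Lambda-s\I)/4$ and $\m T_2=(\m X-s\I)/4$. Both have sign $2\m\Pi_m-\I$, where $\m\Pi_m$ projects onto the first $m$ coordinates. Apply Lemma~\ref{lem:sign} with a parameter $\delta'\le1/(8N^2)$. By \eqref{eq:disp} and \eqref{eq:cauchy}, $[\m\Pi_m,\F^2]$ is within $\delta'$ of a matrix of rank $k=O(\log^2(1/\delta'))$. The factors of this matrix are diagonal scalings of those in \eqref{eq:cauchy}. So any block of $\F^2$ whose rows and columns lie on opposite sides of $m$ has a rank-$k$ approximation with error $\delta'$, computable in $O(k)$ operations per row and column.

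Bisect the index set recursively, down to blocks of size at most $k$. At each bisection, replace the upper off-diagonal block of $\m H$ by the resulting approximation of rank at most $2k$, and the lower block by its adjoint. In $O(Nk\log N)$ operations we obtain a Hermitian matrix $\widetilde{\m H}$ with $\|\widetilde{\m H}-\m H\|_2=O(\delta'\log N)$.

\textit{Step 3: linear systems.}
For non-real $z$, the system $(\widetilde{\m H}-z\I)\m y=\m x$ is solved by the recursive Woodbury formula \cite{ambikasaran}. Every principal block is invertible because $\widetilde{\m H}$ is Hermitian, so the recursion is well defined. A system of size $n>k$ with $p$ right-hand sides reduces to two half-size systems with $p+O(k)$ right-hand sides, plus $O(nk(p+k))$ operations. Thus $p=O(k\log N)$ throughout, and one solve costs $O(Nk^2\log^2N)$.

\textit{Step 4: accuracy and cost.}
Take $r$ from Lemma~\ref{lem:sign} with $\delta=\min\{\varepsilon/8,\eta/2\}$. It has $O(\ell^2)$ poles. The resolvent identity gives
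\[
\|r(\widetilde{\m H})-\sgn\m H\|_2\le\delta+\|\widetilde{\m H}-\m H\|_2\sum_i\frac{|\gamma_i|}{|z_i|^2}\le2\delta,
\]
provided that $\delta'$ is a small constant times $\delta^5/\log N$. Then $k=O(\ell^2)$, and computing $r(\widetilde{\m H})\m x$ takes $O(\ell^2)$ solves of cost $O(N\ell^6)$ each. Applying the other two factors in \eqref{eq:split} with accuracy a small constant times $\varepsilon$ completes the proof.
\end{proof}

\subsection{Complexity Analysis}

Table~\ref{tab:cost} compares the cost of transforming one signal on the path at a new order. The FGFRFT row is the cached implementation of \cite{yan}, which works for any unitary GFT and also returns the dense operator. Its series could instead be applied by $O(L)$ fast transforms. By Remark~\ref{rem:norm}, a small spectral-norm error would still require at least of order $N/\log^2N$ of them.

\begin{table}[htbp]
\centering
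\caption{Cost of the GFRFT of one signal on the path, for fixed non-integer $\alpha\in(-1,1)$}
\label{tab:cost}
\begin{tabular}{lllll}
\toprule
Method & Branch & Precomputation & New order & Spectral-norm error\\
\midrule
Eigendecomposition \cite{cariolaro} & any & $O(N^3)$ & $O(N^2)$ & $0$\\
FGFRFT \cite{yan} & principal & $O(LN^3)$ & $O(LN^2)$ & $\ge|\sin\pi\alpha|-O(LN^{-1}\log^2N)$\\
Theorem~\ref{thm:rot} & cut at $-j$ & none & $O(N\log N\log(1/\varepsilon))$ & $\le\varepsilon$\\
Theorem~\ref{thm:principal} & principal & none & $O(N\log^8(N/\varepsilon))$ & $\le\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The eigenphases of the standard GFT of the path are far from uniform. They fill two quarter-circles according to a triangular law that peaks at $\pm1$. The peak at $-1$ multiplies the asymptotic error of the Fourier-series method by $4$ on the path and by $8/3$ on the square grid. The gaps between the arcs, together with the structure of $\F^2$, lead to near-linear-time fractional transforms. These are operation counts, and we have not analyzed rounding errors or measured running times. Two questions remain open here: the exact order of the counting error, which lies between $\log N$ and $\log^2N$, and a near-linear-time algorithm for the principal branch on the grid.

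\begin{thebibliography}{99}
\bibitem{wang} Y.-Q. Wang, B.-Z. Li, and Q.-Y. Cheng, ``The fractional Fourier transform on graphs,'' in \emph{Proc. APSIPA ASC}, 2017.
\bibitem{yan} Z. Yan, M. Wang, S. Shi, F. Zhao, M. Cui, Y. He, and Z. Zhang, ``FGFRFT: Fast graph fractional Fourier transform via exact spectral splitting and Fourier-series approximation,'' arXiv:2602.20870, 2026.
\bibitem{mcclellan} J. H. McClellan and T. W. Parks, ``Eigenvalue and eigenvector decomposition of the discrete Fourier transform,'' \emph{IEEE Trans. Audio Electroacoust.}, vol. 20, 1972.
\bibitem{pei} S.-C. Pei and M.-H. Yeh, ``The discrete fractional cosine and sine transforms,'' \emph{IEEE Trans. Signal Process.}, vol. 49, 2001.
\bibitem{tseng} C.-C. Tseng, ``Eigenvalues and eigenvectors of generalized DFT, generalized DHT, DCT-IV and DST-IV matrices,'' \emph{IEEE Trans. Signal Process.}, vol. 50, 2002.
\bibitem{bardi} A. Bagheri Bardi, M. Dakovi\'c, T. Yazdanpanah, and L. Stankovi\'c, ``Eigenvalues of symmetric non-normalized discrete trigonometric transforms,'' arXiv:2302.08222, 2023.
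\bibitem{strang} G. Strang, ``The discrete cosine transform,'' \emph{SIAM Rev.}, vol. 41, 1999.
\bibitem{cariolaro} G. Cariolaro, T. Erseghe, and P. Kraniauskas, ``The fractional discrete cosine transform,'' \emph{IEEE Trans. Signal Process.}, vol. 50, 2002.
\bibitem{stenger} F. Stenger, \emph{Numerical Methods Based on Sinc and Analytic Functions}. Springer, 1993.
\bibitem{beckermann} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 38, 2017.
\bibitem{bonsall} F. F. Bonsall and M. J. Crabb, ``The spectral radius of a Hermitian element of a Banach algebra,'' \emph{Bull. London Math. Soc.}, vol. 2, 1970.
\bibitem{tyrtyshnikov} E. E. Tyrtyshnikov, ``A unifying approach to some old and new theorems on distribution and clustering,'' \emph{Linear Algebra Appl.}, vol. 232, 1996.
\bibitem{karnik} S. Karnik, Z. Zhu, M. B. Wakin, J. Romberg, and M. A. Davenport, ``The fast Slepian transform,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 46, 2019.
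\bibitem{kuipers} L. Kuipers and H. Niederreiter, \emph{Uniform Distribution of Sequences}. Wiley, 1974.
\bibitem{heun} F. A. Gr\"unbaum, L. Vinet, and A. Zhedanov, ``Algebraic Heun operator and band-time limiting,'' \emph{Commun. Math. Phys.}, vol. 364, 2018.
\bibitem{trefethen} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{kressner} D. Kressner and A. \v{S}u\v{s}njara, ``Fast computation of spectral projectors of banded matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 38, 2017.
\bibitem{ambikasaran} S. Ambikasaran and E. Darve, ``An $O(N\log N)$ fast direct solver for partial hierarchically semi-separable matrices,'' \emph{J. Sci. Comput.}, vol. 57, 2013.
\end{thebibliography}

\end{document}
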